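# The Curse of Dimensionality in Integrated Moment Tests for Subgroup Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated conditional moment tests are often said to avoid the curse of dimensionality, because they detect each fixed direction of departure at the rate $n^{-1/2}$. This article studies their power uniformly over all alternatives under which some subgroup has an aggregate treatment effect of at least $\delta$. We consider bounded scores and every test that thresholds a polynomial of even degree $p$ in the scores, with coefficients and critical value depending arbitrarily on the covariates. Cramér–von Mises statistics have $p=2$, whatever their weight function.

For subgroups defined by a linear index of $k>p$ covariates that are uniform on a cube, the best such test detects $\delta\asymp n^{-p/(p+k)}$. The Kolmogorov–Smirnov test detects effects of order $\sqrt{k/n}$. For any totally bounded family of subgroups, we give a necessary and sufficient condition for a quadratic test to attain the parametric rate. When it holds, the cube root of a Cramér–von Mises operator is asymptotically optimal, up to a factor depending only on level and power.

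For orthants and $\delta\to0$, the optimal quadratic sample size is of order $b^k/\delta^2$ under independent continuous covariates, where $1.29<b\le1+\sqrt2$. It is at most of order $(1+\sqrt2)^k/\delta^2$ under any covariate distribution, which need not be known. This upper bound extends to right-censored durations when the propensity score is known and the censoring weights are bounded and estimable at the parametric rate.

***Keywords:*** Causal inference; duration data; integrated conditional moments; minimax testing; treatment effect heterogeneity.

## 1 Introduction

A program with no overall effect may still help or harm particular groups, so evaluations routinely ask whether any subpopulation defined by covariates is affected. One way to answer is to estimate the conditional effect by smoothing, as in Crump et al. (2008). Another is to integrate the conditional moment against a family of weight functions and take a norm of the resulting process, following Bierens (1982), Bierens and Ploberger (1997) and Stute (1997). Sant'Anna (2021) develops the second approach for treatment effects with censored outcomes. He motivates it by the curse of dimensionality and proves that his tests detect local alternatives of order $n^{-1/2}$. Later omnibus tests of effect heterogeneity include Zhou et al. (2020), Lapenta et al. (2026) and Lu and Song (2026).

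Local power calculations of this kind fix the shape of the effect in advance. A researcher who does not know which subgroup is affected needs a different guarantee: a sample size at which every subgroup effect of a given magnitude is detected. The researcher must also choose a weight function and a norm, and the usual rate statement is the same for all the standard choices.

In this article, we determine that sample size for the best choice of weights. We measure an alternative by its largest aggregate effect over a family of subgroups. We then optimize over all statistics that are polynomials of degree $p$ in bounded scores, allowing the coefficients and the critical value to depend on the entire covariate sample. There are three main findings.

First, let the subgroups be half-spaces and the covariates be uniform on a cube of dimension $k\ge2$. The parametric rate is attainable with even degree $p$ if and only if $p>k$. For $k>p$ the optimal rate is $n^{-p/(p+k)}$. Thus, with three or more covariates, no Cramér–von Mises statistic improves on $n^{-2/(k+2)}$. This includes the projection weights of Escanciano (2006).

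Second, for a general family of subgroups, one number $\psi$ governs the best quadratic test. As the effect size $\delta$ tends to zero, the required sample size is of order $\psi/\delta^2$, and the parametric rate is lost exactly when $\psi=\infty$. An optimal statistic replaces the eigenvalues of a suitable Cramér–von Mises kernel by their cube roots and deletes the diagonal terms.

Third, for the orthants used by Sant'Anna (2021), $\psi\le(1+\sqrt2)^k$ under every covariate distribution, while $\psi=b^k$ with $b>1.29$ under independent continuous covariates. Here the curse appears in the constant. It persists for every fixed degree $p$. By comparison, the Kolmogorov–Smirnov test needs only $O(k/\delta^2)$ observations for either family.

The closest work in statistics is that of Janssen (2000) and Escanciano (2009), who show that a given omnibus test has appreciable local power in few directions, and of Tan and Zhu (2019), who show that a Bierens statistic and its bootstrap break down when $k$ diverges. Our bounds hold for all weights at once, against alternatives that another test does detect at the parametric rate. Minimax theory under smoothness and $L^2$ separation, including spectral modification of kernels, concerns different alternatives, for which quadratic tests are often optimal (Ingster and Suslina, 2003; Balasubramanian et al., 2021).

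There are also precedents in learning theory. Barron (1993) and Klivans and Sherstov (2010) prove limits on linear approximation of ridge functions and of Boolean conjunctions. Feldman (2012) gives statistical query lower bounds for conjunctions, and our Theorem 3(c) borrows the standard parity alternatives from that literature. Diakonikolas et al. (2024) test equality of distributions over unions of rectangles. The moments in Lemma 1(b) are those of the low-degree method (Kunisky et al., 2019). Lemma 2 bounds actual rejection probabilities, as Diakonikolas et al. (2025) do for polynomial threshold tests in another problem. To our knowledge, the rates in Theorem 1 and the characterization in Theorems 2 and 3(a)–(b) are new.

The rest of the article proceeds as follows. Section 2 describes the testing problem. Section 3 contains the main results. Section 4 treats unknown covariate distributions and censoring, and Section 5 concludes. Proofs are in the Appendix.

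**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$ and its tensor powers, and $g^{\otimes p}(v_1,\dots,v_p)=\prod_i g(v_i)$. Kernels in two variables are identified with operators. The Schatten norm $\|A\|_r$ is the $\ell^r$ norm of the singular values, so $\|A\|_2$ is the Hilbert–Schmidt norm and $\|A\|_\infty$ is the operator norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Inequalities between vectors are coordinatewise. The positive constants $c$ and $C$ may change from line to line.

## 2 Testing for subgroup effects with integrated moments

### 2.1 Statistical framework

We observe independent copies $(U_i,V_i)$, $i\le n$, of a score $U\in[-1,1]$ and a vector $V\in\mathbb R^k$ with law $P$. Let $h(v)=\mathbb E[U\mid V=v]$. The null hypothesis is
$$H_0:\ h(V)=0\quad a.s.$$

For example, suppose that a fair coin assigns the treatment $T$, the potential outcomes $Y(0),Y(1)$ lie in $[0,1]$, and $Y=Y(T)$. If $V$ is the covariate vector and $U=(2T-1)(2Y-1)$, then $h$ is the conditional average treatment effect. Every law of $(U,V)$ arises in this way, by taking $Y(1)=(1+U)/2$ and $Y(0)=(1-U)/2$. Our lower bounds therefore already apply to uncensored randomized experiments.

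### 2.2 Characterization of the alternatives

We identify subgroups with their indicator functions.

**Assumption 2.1.** *The family $\mathcal F$ of indicators contains the constant $1$ and is totally bounded in $L^1(P)$.*

For every $P$, this holds for the orthants and for the half-spaces,
$$\mathcal O_k=\{1\{v\le t\}:t\in(-\infty,\infty]^k\},\qquad \mathcal H_k=\{1\{w'v\ge t\}:w\in\mathbb R^k,\ t\in\mathbb R\}.$$
Define
$$\Delta(h)=\sup_{f\in\mathcal F}|\mathbb E[Uf(V)]|=\sup_{f\in\mathcal F}|\langle h,f\rangle|.$$
In the example, $\langle h,f\rangle$ is the change in the population mean outcome from treating subgroup $f$, which is the welfare criterion of Kitagawa and Tetenov (2018). For orthants, $\Delta$ is the population counterpart of the Kolmogorov–Smirnov statistic in Sant'Anna (2021). We require power against all laws with $\Delta(h)\ge\delta$. No smoothness is imposed on $h$.

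### 2.3 Test statistics

Let $\hat I_n(g)=n^{-1}\sum_iU_ig(V_i)$. Integrated moment statistics take the forms
$$\sup_{f\in\mathcal F}|\hat I_n(f)|\qquad\text{or}\qquad\int|\hat I_n(g)|^p\,\mu(dg),$$
where $\mu$ is a measure on weight functions. Throughout, $p\ge2$ is even and $0<\alpha<\beta<1$ are fixed.

A *test of degree $p$* rejects when $q(U_1,\dots,U_n)>0$, where $q$ is a polynomial of degree at most $p$ whose coefficients are measurable functions of $(V_1,\dots,V_n)$. The coefficients may also depend on $P$, $\mathcal F$ and $\delta$. This class contains the second statistic above with any real or complex weights, any bandwidth, and any integrating measure computed from the $V_i$.

Let $N_p(\delta)$ be the least $n$ for which some test of degree $p$ has rejection probability at most $\alpha$ whenever $h=0$, and at least $\beta$ whenever $\Delta(h)\ge\delta$. Both requirements range over all laws of $(U,V)$ with marginal $P$.

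**Remark 1.** Weights and critical values that depend on the scores, such as bootstrap critical values, are outside this definition. Our lower bounds use the level constraint at only one null law. They therefore bound the power of a statistic that has been exactly size-corrected at that law.

The supremum statistic is our benchmark. Both $\mathcal O_k$ and $\mathcal H_k$ have VC dimension at most $k+1$, so
$$\mathbb E\sup_f|\hat I_n(f)-\langle h,f\rangle|\le C\sqrt{k/n}$$
(van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). By Markov's inequality, the Kolmogorov–Smirnov test meets both requirements with
$$n\le C_{\alpha,\beta}\,k/\delta^2.\tag{2.1}$$

## 3 Minimax theory

### 3.1 Two general bounds

For a finitely supported positive measure $\mu$ on $L^2(P)$, put $A=\int g^{\otimes p}\mu(dg)$. Let $S_n$ be the average of
$$A(V_{i_1},\dots,V_{i_p})\,U_{i_1}\cdots U_{i_p}$$
over distinct indices. This is the integrated statistic with its diagonal terms removed.

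**Lemma 1.** *(a) Fix $M\ge0$. There are constants $c_1,C_1$, depending only on $(\alpha,\beta,p,M)$, with the following property. For $n\ge p$ and any positive $r\ge\|A\|$, the event $n^{p/2}S_n>c_1r$ has probability at most $\alpha$ if $n\|h\|^2\le M$. It has probability at least $\beta$ if $n^{p/2}\langle A,h^{\otimes p}\rangle\ge C_1r$.*

*(b) Let $\kappa^p=\inf_\pi\sum_{s,t}\pi_s\pi_t\langle h_s,h_t\rangle^p$, where the infimum is over finitely supported distributions on $\{h:|h|\le1,\ \Delta(h)\ge\delta\}$. Then $N_p(\delta)\le C_{\alpha,\beta,p}/\kappa$.*

The next lemma gives all our lower bounds. Its bound is uniform over polynomials chosen after the covariates have been seen.

**Lemma 2.** *Let $h_1,\dots,h_m$ satisfy $|h_s|\le\eta\le1/3$, and let $\pi$ be a distribution on them. Define $L=\log(2m)$, $\Lambda=1+L\eta^2$,*
$$\sigma^2=\sup_v\sum_s\pi_sh_s(v)^2,\qquad \lambda_l=\sup_{\|X\|=1}\sum_s\pi_s\langle X,h_s^{\otimes l}\rangle^2,$$
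$$\rho=\eta+\Lambda^{p-1}L\sigma^2+\sum_{l=1}^p\Lambda^{p-l}n^l\lambda_l .$$
*For every level-$\alpha$ test of degree $p$, there is a law with regression function among $h_1,\dots,h_m$ under which the power is at most $\alpha+C_p\,\rho^{1/(2p+1)}$.*

### 3.2 Subgroups defined by a linear index

**Theorem 1.** *Let $\mathcal F=\mathcal H_k$ with $k\ge2$, and let $P$ be uniform on a cube. As $\delta\to0$,*
$$N_p(\delta)\asymp\delta^{-2}\quad\text{if }k<p,\qquad\qquad N_p(\delta)\asymp\delta^{-1-k/p}\quad\text{if }k>p.$$
*If $k=p$, then*
$$c\,\delta^{-2}\log^{2-2/p}(1/\delta)\le N_p(\delta)\le C\,\delta^{-2}\log^2(1/\delta).$$
*The constants depend only on $(\alpha,\beta,p,k)$. The upper bounds hold for every $P$.*

With six uniform covariates, for instance, every Cramér–von Mises statistic needs at least of order $\delta^{-4}$ observations. By (2.1), the Kolmogorov–Smirnov statistic needs of order $\delta^{-2}$.

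This does not contradict the usual local power theorems, which hold the direction of the alternative fixed. The alternatives in our proof change with $\delta$. They oscillate in a thin layer around an unknown hyperplane, with a net effect of order $\delta$ on one side of it.

### 3.3 Optimal weights for quadratic tests

For a finitely supported distribution $\pi$ on $\mathcal F$, let
$$K_\pi=\sum_f\pi_f\,f\otimes f.$$
This is the kernel of the Cramér–von Mises statistic with integrating measure $\pi$. Define
$$\psi(\mathcal F,P)=\sup_\pi\big(\operatorname{tr}K_\pi^{2/3}\big)^{3/2}\in[1,\infty].$$
Maximizing this expression is an optimal design problem. The following lemma is a form of the equivalence theorem of Kiefer (1974).

**Lemma 3.** *Let $\mathcal F_0\subset L^2(P)$ be finite.*

*(a) If $\pi$ maximizes $\theta=\operatorname{tr}K_\pi^{2/3}$ over distributions on $\mathcal F_0$, then $K_\pi$ is invertible on the span of $\mathcal F_0$. Moreover, $\langle f,K_\pi^{-1/3}f\rangle\le\theta$ on $\mathcal F_0$, with equality when $\pi_f>0$. Hence*
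$$A=\theta K_\pi^{1/3}\tag{3.1}$$
*satisfies $\|A\|_2=\theta^{3/2}$ and $f\otimes f\preceq A$ for all $f\in\mathcal F_0$.*

*(b) If an operator $A$ satisfies $f\otimes f\preceq A$ for all $f\in\mathcal F_0$, then every $\pi$ on $\mathcal F_0$ satisfies $(\operatorname{tr}K_\pi^{2/3})^{3/2}\le\|A\|_2$ and $(\operatorname{tr}K_\pi^{1/2})^2\le\operatorname{tr}A$.*

**Theorem 2.** *Under Assumption 2.1, there are constants $c,C$ depending only on $(\alpha,\beta)$ such that*
$$c\,\psi(\mathcal F,P)\le\liminf_{\delta\to0}\delta^2N_2(\delta)\le\sup_{0<\delta\le1}\delta^2N_2(\delta)\le C\,\psi(\mathcal F,P).$$
*The upper bound is attained by $S_n$ with the kernel (3.1), computed on any finite $\delta/4$-net of $\mathcal F$ in $L^1(P)$.*

The constants do not depend on $k$, $P$ or $\mathcal F$. Theorem 2 can therefore be used to measure the effect of dimension even when the rate is parametric.

### 3.4 Subgroups defined by thresholds

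Let $b=\psi(\mathcal O_1,\mathrm{Unif}[0,1])$.

**Theorem 3.** *Let $\mathcal F=\mathcal O_k$.*

*(a) For every distribution $P$ on $\mathbb R^k$, $\psi(\mathcal O_k,P)\le(1+\sqrt2)^k$.*

*(b) If the coordinates of $V$ are independent and continuously distributed, then $\psi(\mathcal O_k,P)=b^k$, and $1.29<b\le1+\sqrt2$.*

*(c) For $P$ as in (b) and every even $p$, there is $c>0$ depending only on $(\alpha,\beta,p)$ such that*
$$\liminf_{\delta\to0}\delta^2N_p(\delta)\ge c\,(1+4^{-p})^{k/p}.$$
*Also, $N_p(1/k)\ge k^{c\log k}$ for all sufficiently large $k$.*

Part (a) allows atoms and arbitrary dependence. It rests on the boundedness of triangular truncation in Schatten classes, and we adapt the trace argument of Gohberg and Krein (1970) to obtain the constant. The last claim in (c) shows that the loss is not confined to exponentially small effects: at $\delta=1/k$, the Kolmogorov–Smirnov test needs only $O(k^3)$ observations.

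**Remark 2.** A fixed family of bounded weights with a finite integrating measure gives a kernel $A$ of finite trace. If one coordinate of $V$ is continuously distributed, such a kernel satisfies
$$\inf\{\langle g,Ag\rangle:\ g\text{ bounded},\ \Delta(g)=1\}=0.$$
Otherwise $f\otimes f\preceq CA$ for every orthant, and Lemma 3(b) would bound $\operatorname{tr}K_\pi^{1/2}$ uniformly in $\pi$. This is impossible, because the square roots of the eigenvalues in (B.5) below are not summable. Thus, even with one covariate, the classical weights give arbitrarily little signal in some directions with a fixed subgroup effect. The cube root in (3.1) removes this defect.

## 4 Some extensions

### 4.1 Unknown covariate distribution

The kernel (3.1) depends on $P$. For orthants, it can be replaced by an estimate. Divide $3n$ observations into three blocks of size $n\ge2$.

1. Using the first block, map each coordinate $v_j$ to the rank $1+\#\{i:V_{ij}<v_j\}$. Let $J=\lceil\log_2(n+1)\rceil$ and $m_n=(J+1)^k$. Let $\Phi(v)$ be the vector of indicators of all products of dyadic subintervals of $\{1,\dots,2^J\}$, evaluated at these ranks, so that $|\Phi(v)|^2=m_n$. Let $\mathcal F_0$ consist of $0$ and the orthants whose thresholds are first-block values. Dyadic decomposition writes each $f\in\mathcal F_0$ as $c_f'\Phi$ with $|c_f|^2\le m_n$.

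2. Let $\hat\Sigma$ be the average of $\Phi(V_i)\Phi(V_i)'$ over the second block. Let $\hat W$ minimize $\hat r(W)=\|\hat\Sigma^{1/2}W\hat\Sigma^{1/2}\|_2$ over the compact convex set
$$\mathcal W=\{W:\ 0\preceq W\preceq m_nI,\quad c_fc_f'\preceq3W\ \text{ for all }f\in\mathcal F_0\}.$$

3. Compute $S_n$ on the third block with kernel $\Phi(v)'\hat W\Phi(\tilde v)$. Put $\epsilon_0=\min(\alpha,1-\beta)/4$, and reject if
$$nS_n>c_1\{\hat r(\hat W)+m_n^2/\sqrt{\epsilon_0n}\}.$$
Here $c_1$ is the constant in Lemma 1(a) for $(\alpha/2,(1+\beta)/2,2,M)$.

**Theorem 4.** *Let $\mathcal F=\mathcal O_k$. For every $P$ and $n\ge2$, this test of degree two rejects with probability at most $\alpha$ whenever $n\|h\|^2\le M$. It rejects with probability at least $\beta$ whenever*
$$\Delta(h)\ge C\left\{\sqrt{\frac{\psi(\mathcal O_k,P)+m_n^2/\sqrt n}{n}}+\frac{k\log(2kn)}{n}\right\},$$
*where $C$ depends only on $(\alpha,\beta,M)$.*

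For fixed $k$, $m_n^2/\sqrt n\to0$. The test thus attains the order in Theorem 2 asymptotically, for all $P$ at once.

### 4.2 Right-censored outcomes

The tolerance $M$ accommodates estimated censoring weights. Suppose that we observe a treatment $T$, covariates $X\in\mathbb R^k$, a possibly censored duration $Q$, and an indicator $D$ that the duration $Y=Y(T)$ is uncensored. For a horizon $\bar\tau$, put
$$I(y,x)=\mathbb E\big[\{F_{Y(1)|X}(y|X)-F_{Y(0)|X}(y|X)\}1\{X\le x\}\big],\qquad y\le\bar\tau.$$
The conditional distribution treatment effect vanishes up to $\bar\tau$ if and only if $I\equiv0$.

**Assumption 4.1.** *(i) $T$ is independent of $(Y(0),Y(1))$ given $X$, and $e(X)=\mathbb P(T=1|X)\in[\varepsilon,1-\varepsilon]$ is known. (ii) $\mathbb P(D=1|Y,X,T)=G_T(Y)$, with $G_t(y)\ge\varepsilon$ for $y\le\bar\tau$. (iii) An estimator $\hat G\ge\varepsilon$, computed from an independent sample, satisfies $\sup_{t,\,y\le\bar\tau}|\hat G_t(y)-G_t(y)|\le B/\sqrt n$ with probability at least $1-\gamma$.*

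The identity in (ii) follows from Assumption 2.2 of Sant'Anna (2021). Under that assumption, suppose also that $\mathbb P(Q\ge\bar\tau|T)\ge\varepsilon$ and that the duration and censoring laws share no atoms. The inequality of Bitouzé et al. (1999) then gives (iii) for the Kaplan–Meier estimator based on $n$ further observations and truncated below at $\varepsilon$, with $B$ depending only on $(\varepsilon,\gamma)$.

**Corollary 1.** *Under Assumption 4.1, apply the test of Theorem 4 with $M=B^2/\varepsilon^2$, $V=(Q,X)$ and*
$$\hat U=\varepsilon^2\left(\frac{T}{e(X)}-\frac{1-T}{1-e(X)}\right)\frac{D\,1\{Q\le\bar\tau\}}{\hat G_T(Q)}.$$
*Its level for the hypothesis $I\equiv0$ is at most $\alpha+\gamma$. For $n\ge n_0(k)$, its power is at least $\beta-\gamma$ whenever*
$$\sup_{y\le\bar\tau,\,x}|I(y,x)|\ge C\sqrt{(1+\sqrt2)^{k+1}/n},$$
*where $C$ depends only on $(\alpha,\beta,\varepsilon,B)$.*

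## 5 Conclusion and suggestions for further work

When power is required uniformly over subgroup effects, the choice of norm decides whether an integrated moment test suffers from the curse of dimensionality. The supremum norm needs a sample size at most linear in $k$. Under uniform covariates, a statistic of fixed degree loses the parametric rate for half-spaces once $k\ge p$, and pays an exponential constant for orthants. Good weights reduce this loss to the levels found above, but cannot remove it.

Several questions remain. We have not found $b$ in closed form, and we do not know whether independent covariates maximize $\psi(\mathcal O_k,P)$. The power of the logarithm at $k=p$ in Theorem 1 is undetermined. Our results also do not settle computation. Both the exact supremum and the convex program of Section 4.1 are expensive for large $k$, and tests that learn their weights from the outcomes fall outside our lower bounds.

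## Appendix A: Auxiliary results

We use the following published results.

**(A1)** *Matrix Chernoff bound* (Tropp, 2015, Theorem 5.1.1). If $X_i$ are independent positive semidefinite $m\times m$ matrices with $\|X_i\|_\infty\le R$, then $\mathbb E\|\sum_iX_i\|_\infty\le2\|\sum_i\mathbb EX_i\|_\infty+R\log m$.

**(A2)** *Anticoncentration* (Carbery and Wright, 2001, Theorem 8). If $\xi$ has a log-concave law on $\mathbb R^n$ and $q$ has degree at most $p$ with $\mathbb Eq(\xi)^2\ge1$, then $\mathbb P(|q(\xi)|\le t)\le Cp\,t^{1/p}$ for an absolute constant $C$.

**(A3)** *Packing* (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Half-spaces cut $O(m^k)$ subsets from $m$ points of $\mathbb R^k$. Consequently, for $k\ge2$, every $P$ and $0<u\le1$, $\mathcal H_k$ has a $u$-net in $L^1(P)$ with at most $C_ku^{-k}$ elements.

## Appendix B: Proofs

### Proof of Lemma 1

(a) The mean of $S_n$ is $\vartheta=\int\langle h,g\rangle^p\mu(dg)\ge0$. Since $|U|\le1$, Hoeffding's variance formula gives
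$$\operatorname{Var}S_n\le C_p\sum_{l=1}^pn^{-l}\Big\|\int\langle h,g\rangle^{p-l}g^{\otimes l}\mu(dg)\Big\|^2 .$$
The squared norm equals
$$\iint\langle h,g\rangle^{p-l}\langle h,\tilde g\rangle^{p-l}\langle g,\tilde g\rangle^l\,\mu(dg)\mu(d\tilde g).$$
As $p$ is even, Hölder's inequality bounds it by $\vartheta^{2(p-l)/p}\|A\|^{2l/p}$. Hence $n^{p/2}S_n/r$ has mean $x=n^{p/2}\vartheta/r$ and variance at most $C_p(1+x)^{2-2/p}$. Also $x\le(n\|h\|^2)^{p/2}$. Both claims follow from Chebyshev's inequality.

(b) Assume $\kappa>0$, and note that $\kappa\le1$. Let $A_*$ be the point of least norm in the closed convex hull of the tensors $h^{\otimes p}$ of the alternatives. Then $\langle A_*,h^{\otimes p}\rangle\ge\|A_*\|^2=\kappa^p$ for each alternative. Choose a finite convex combination $A$ within $\kappa^p/2$ of $A_*$. It satisfies $\langle A,h^{\otimes p}\rangle\ge\kappa^p/2$ and $\|A\|\le2\kappa^{p/2}$. Now apply (a). ∎

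### Proof of Lemma 2

Constants in this proof depend only on $p$. Under the null law, $U$ is uniform on $[-1,1]$ and independent of $V$. Under alternative $s$, its conditional density is $\{1+3h_s(v)u\}/2$, which has mean $h_s(v)$. Draw $s$ from $\pi$, independently of the $V_i$.

*Step 1: coupling.* Condition on $s$ and $V_1,\dots,V_n$, and write $x_i=h_s(V_i)$. Let the $\xi_i$ be independent and uniform on $[-1,1]$. If $x_i\xi_i<0$, set $U_i=-\xi_i$ with probability $3|x_i\xi_i|$. Otherwise set $U_i=\xi_i$. Then $U_i$ has the required density and $\mathbb P(U_i\ne\xi_i)\le3\eta$.

*Step 2: expansion.* Let $\varphi_0=1,\ \varphi_1(u)=\sqrt3u,\ \varphi_2,\dots$ be the orthonormal Legendre polynomials, and write $q(u)=\sum_aq_a\prod_i\varphi_{a_i}(u_i)$. When $q$ is constant, it gives the same decision under every law. Otherwise, rescale it so that $\sum_{a\ne0}q_a^2=1$.

For $j\ge1$ we have $\mathbb E\varphi_j(U_i)=\sqrt3x_i1\{j=1\}$. Put $\zeta_{i0}=1$, $\zeta_{ij}=\varphi_j(U_i)-\mathbb E\varphi_j(U_i)$ for $j\geq 1$, and $\zeta^a=\prod_i\zeta_{ia_i}$. Products with different supports are orthogonal. The density of $U_i$ is at most twice the uniform density, so the covariance matrix of $(\zeta_{ij})_{1\le j\le p}$ is at most $2I$. Therefore
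$$\mathbb E\Big(\sum_ac_a\zeta^a\Big)^2\le2^p\sum_ac_a^2\tag{B.1}$$
for any coefficients indexed by $|a|\le p$. Expanding the first-order factors gives
$$q(U)=\sum_aq_a\zeta^a+\sum_{d=1}^p3^{d/2}\sum_a\zeta^a\sum_{\substack{|E|=d\\E\cap\operatorname{supp}a=\emptyset}}q_{a+1_E}\prod_{i\in E}x_i .\tag{B.2}$$

By Step 1, $\mathbb E\{\zeta_{ij}-\varphi_j(\xi_i)\}^2\le C\eta$. In $\sum_aq_a\zeta^a-q(\xi)$, terms with different supports are again orthogonal, and each support carries a bounded number of terms. Telescoping each product shows that this difference has second moment at most $C\eta$.

For the remaining terms, define vectors in $\mathbb R^m$ and matrices by
$$z_E=\Big(\sqrt{\pi_s}\prod_{i\in E}h_s(V_i)\Big)_{s\le m},\qquad Z_d=\sum_{|E|=d}z_Ez_E'.$$
Apply (B.1) given $s$, and then average over $s$. The $d$th term of (B.2) has second moment at most
$$C\sum_a\Big|\sum_Eq_{a+1_E}z_E\Big|^2\le C\|Z_d\|_\infty\sum_{a,E}q_{a+1_E}^2\le C\|Z_d\|_\infty,$$
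because each nonzero multi-index occurs at most $2^p$ times. Thus
$$\mathbb E\big[\{q(U)-q(\xi)\}^2\mid V_1,\dots,V_n\big]\le C\Big(\eta+\sum_{d=1}^p\|Z_d\|_\infty\Big).\tag{B.3}$$
The right side does not involve $q$.

*Step 3: bounding $Z_d$.* Assign the indices independently and uniformly to classes $\mathcal C_1,\dots,\mathcal C_d$. A set of $d$ indices meets every class with probability $d!/d^d$. Let $H_i=\operatorname{diag}(h_s(V_i))_{s\le m}$, and let $B_l$ have entries $\sqrt{\pi_s\pi_t}\langle h_s,h_t\rangle^l$, with $B_0=\sqrt\pi\sqrt\pi'$. These matrices $B_l$ are positive semidefinite, $\mathbb E[H_iB_lH_i]=B_{l+1}$, and $\|B_l\|_\infty=\lambda_l$ for $l\ge1$. Define
$$\Gamma_{0,l}=n^lB_l,\qquad\Gamma_{j,l}=\sum_{i\in\mathcal C_j}H_i\Gamma_{j-1,l}H_i .$$
Then $Z_d$ is $d^d/d!$ times the average of $\Gamma_{d,0}$ over assignments.

Fix an assignment and condition on the covariates in the first $j-1$ classes. The summands of $\Gamma_{j,l}$ are independent and have norm at most $\eta^2\|\Gamma_{j-1,l}\|_\infty$. Since the $H_i$ commute, their conditional means sum to $(|\mathcal C_j|/n)\Gamma_{j-1,l+1}$. By (A1),
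$$\mathbb E\|\Gamma_{j,l}\|_\infty\le2\,\mathbb E\|\Gamma_{j-1,l+1}\|_\infty+L\eta^2\,\mathbb E\|\Gamma_{j-1,l}\|_\infty .$$
For $(j,l)=(1,0)$ the summands have norm at most $\sigma^2$, so the last term may be replaced by $L\sigma^2$. Iterating,
$$\mathbb E\|Z_d\|_\infty\le C\Big\{(L\eta^2)^{d-1}L\sigma^2+\sum_{l=1}^d(L\eta^2)^{d-l}n^l\lambda_l\Big\}\le C\rho .$$

*Step 4: conclusion.* Apply (A2) conditionally on the covariates, and use (B.3). For $t>0$, the $\pi$-average power is at most $\alpha+Ct^{1/p}+C\rho/t^2$. Take $t=\rho^{p/(2p+1)}$. ∎

Below, $\rho_0\in(0,1)$ is a constant depending only on $(\alpha,\beta,p)$ such that $\rho\le\rho_0$ forces the power below $\beta$. Since $\rho$ increases with $n$, this also rules out all smaller sample sizes.

### Proof of Theorem 1

*Upper bounds.* We apply Lemma 1(b). Let $h$ be drawn from a finitely supported distribution on the alternatives, and put $A=\mathbb Eh^{\otimes p}$. Suppose that $g(h)$ takes at most $N$ values, each with $\|g\|^2\le u$. Let $A_g=\mathbb E[h^{\otimes p}1\{g(h)=g\}]$. Since $p$ is even, $\langle A_g,A_{\tilde g}\rangle\ge0$, and so $\sum_g\|A_g\|^2\le\|A\|^2$. Therefore
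$$\big(\mathbb E|\langle h,g(h)\rangle|\big)^p\le\sum_g\langle A_g,g^{\otimes p}\rangle\le u^{p/2}\sqrt N\,\|A\|.$$

Let $J=\lceil\log_2(4/\delta)\rceil$, and take the $2^{-j}$-nets of (A3) for $j\le J$. For each $h$, some $f_J$ in the finest net has $|\langle h,f_J\rangle|\ge\delta/2$. Let $f_{j-1}$ be a fixed nearest neighbor of $f_j$ in the preceding net, and put $f_0=0$. The increment $f_j-f_{j-1}$ takes at most $C2^{jk}$ values and has squared norm at most $2^{1-j}$. Hence
$$\delta/2\le\sum_{j=1}^J\mathbb E|\langle h,f_j-f_{j-1}\rangle|\le C\|A\|^{1/p}\sum_{j=1}^J2^{j(k/p-1)/2}.$$
Since $\kappa=\inf\|A\|^{2/p}$, we obtain
$$N_p(\delta)\le C\delta^{-2}\Big(\sum_{j\le J}2^{j(k/p-1)/2}\Big)^2,$$
which gives all three upper bounds.

*Lower bounds.* For $k<p$, apply Lemma 2 to the single function $h=\delta$. Suppose now that $k\ge p$, and take the cube to be $[-1/2,1/2]^k$. We use ridge functions with vanishing moments, as in the ridgelet analysis of Candès (1999).

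Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one for $|v|\le1/4$ and zero for $|v|\ge1/2$. Let $\omega$ be the $k$th derivative of a smooth function supported in $[-1,1]$, chosen so that $\int_0^\infty\omega=1$. Its Fourier transform satisfies $|\hat\omega(r)|\le C\min(1,|r|^k)$, and hence $|\hat\omega(r)|^2\le C|r|^{k-1}$.

Draw $w$ uniformly from the unit sphere and, independently, $t$ uniformly from $[-1/8,1/8]$. For a finite set $\mathcal J$ of positive integers, define
$$h^j(v)=a\,2^j\chi(v)\,\omega\{2^j(w'v-t)\},\qquad h=\sum_{j\in\mathcal J}h^j,\qquad a=C_0\delta/|\mathcal J| .$$
Let $\bar\chi(t)$ be the integral of $\chi$ over $\{w'v=t\}$. This function is smooth, does not depend on $w$, and is bounded away from zero on $[-1/8,1/8]$. We have
$$\langle h,1\{w'v\ge t\}\rangle=C_0\delta\{\bar\chi(t)+O(2^{-\min\mathcal J})\}.$$
For a suitable $C_0=C_0(k)$, it follows that $\Delta(h)\ge\delta$ once $\min\mathcal J$ is large.

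Direct integration gives $\|h^j\|^2\le Ca^22^j$. For $g\in L^2(P)$, extend the integral in $t$ to the line and use Plancherel's theorem and polar coordinates:
$$\mathbb E\langle g,h^j\rangle^2\le Ca^2\int_{S^{k-1}}\int_{\mathbb R}|\widehat{g\chi}(rw)|^2|\hat\omega(2^{-j}r)|^2\,dr\,dw\le Ca^22^{-j(k-1)}\|g\|^2 .$$
Let $X$ be a fixed tensor, and let $y$ be a tensor that may depend on $(w,t)$. Expand $X$ in an orthonormal basis of the factors occupied by $y$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\langle X,h^j\otimes y\rangle^2\le Ca^22^{-j(k-1)}\|X\|^2\sup\|y\|^2.$$

Write $h^{\le j}$ for the partial sums of $h$, so that $\|h^{\le j}\|^2\le Ca^22^j$. The difference $(h^{\le j})^{\otimes l}-(h^{\le j-1})^{\otimes l}$ is a sum of $l$ tensor products. Each has one factor $h^j$ and $l-1$ factors that are partial sums up to $j$ or $j-1$. By the triangle inequality, this continuous prior satisfies
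$$\lambda_l\le Ca^{2l}\Big(\sum_{j\in\mathcal J}2^{j(l-k)/2}\Big)^2.\tag{B.4}$$

If $k>p$, fix $\eta=\rho_0/3$. Take $\mathcal J=\{J\}$, where $J$ is the largest integer with $a2^J\sup|\omega|\le\eta$. Then $2^J\asymp1/\delta$, and integration over $t$ gives $\sigma^2=O(\delta)$. For $n\le c\delta^{-1-k/p}$, (B.4) yields
$$n^l\lambda_l\le Cc^l\delta^{k(1-l/p)}.$$

If $k=p$, take $\mathcal J=\{J+1,\dots,2J\}$ with $2^{2J}\asymp\delta^{-1/2}$. Then $\eta=O(\delta^{1/2})$ and $\sigma^2=O(\delta)$. For $n\le c\delta^{-2}J^{2-2/p}$, (B.4) yields $n^p\lambda_p\le Cc^p$, and $n^l\lambda_l=O(2^{-J})$ for $l<p$.

It remains to make the prior finite. Replace it by the empirical distribution of $m=\lceil\delta^{-4(p+k)}\rceil$ independent draws. Since $\|h\|\le1$, the second-moment operator of $h^{\otimes l}$ changes by at most $m^{-1/2}$ in root mean square Hilbert–Schmidt norm. So, with probability at least $1/2$, every $\lambda_l$ increases by $O(m^{-1/2})$, and $n^pm^{-1/2}$ is bounded by a positive power of $\delta$. The functions $h(v)^2$ are $O(1/\delta)$-Lipschitz in $v$. Hoeffding's inequality on a $\delta^2$-net therefore shows that $\sigma^2=O(\delta)$ still holds with probability tending to one.

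Fix a draw with these properties. Now $L=O(\log(1/\delta))$, so in both cases $\rho\le\rho_0/3+Cc^p+o(1)$. Choosing $c$ small and applying Lemma 2 completes the proof. ∎

### Proof of Lemma 3

(a) Work on the span of $\mathcal F_0$, where the uniform distribution gives an operator bounded below by some $cI$. If $K_\pi$ were singular, mixing $\pi$ with a fraction $t$ of the uniform distribution would give a value of at least $(1-t)^{2/3}\theta+(ct)^{2/3}$. This exceeds $\theta$ for small $t$, so $K_\pi$ is invertible.

The derivative toward the point mass at $f$ is $\frac23\{\langle f,K_\pi^{-1/3}f\rangle-\theta\}$. These derivatives are nonpositive and have $\pi$-average zero. This proves the inequality and the equality case. The properties of $A$ follow from the Cauchy–Schwarz inequality and from $\|K_\pi^{1/3}\|_2^2=\theta$.

(b) Each $f$ equals $A^{1/2}x_f$ for some $x_f$ with $\|x_f\|\le1$. Let $F$ and $X$ have columns $\sqrt{\pi_f}f$ and $\sqrt{\pi_f}x_f$. Then $K_\pi=FF^*$, $F=A^{1/2}X$ and $\|X\|_2\le1$. Hölder's inequality for Schatten norms gives $\|F\|_{4/3}^2\le\|A^{1/2}\|_4^2=\|A\|_2$ and $\|F\|_1^2\le\operatorname{tr}A$. ∎

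### Proof of Theorem 2

Let $A$ be the kernel (3.1) for a $\delta/4$-net. If $\Delta(h)\ge\delta$, some $f$ in the net has $|\langle h,f\rangle|\ge\delta/2$, so $\langle h,Ah\rangle\ge\delta^2/4$. Since $\|A\|_2\le\psi$, Lemma 1(a) gives the upper bound.

For the lower bound, fix a finite $\mathcal F_0\subset\mathcal F$ containing $1$, and take $\pi$ and $\theta$ from Lemma 3(a). For $f$ in the support of $\pi$, define
$$h_f=\delta\,\theta^{-1}K_\pi^{-1/3}f .$$
Then $\langle h_f,f\rangle=\delta$. Each $h_f/\delta$ is a fixed linear combination of indicators, so $\eta$ and $\sigma$ are $O(\delta)$, while $L$ is fixed.

We have $\sum_f\pi_fh_f\otimes h_f=\delta^2\theta^{-2}K_\pi^{1/3}$, which gives $\lambda_1\le\delta^2\theta^{-3/2}$. The Schur test, applied to $B_2$ with the vector $\sqrt\pi$, gives
$$\lambda_2\le\max_f\sum_g\pi_g\langle h_f,h_g\rangle^2=\delta^4\theta^{-4}\max_f\langle f,K_\pi^{-1/3}f\rangle=\delta^4\theta^{-3}.$$
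Thus $n\le c\theta^{3/2}/\delta^2$ implies $\rho\le c+c^2+o(1)$. With $c=\rho_0/3$, Lemma 2 gives $\liminf\delta^2N_2(\delta)\ge c\theta^{3/2}$. Take the supremum over $\mathcal F_0$. ∎

### Proof of Theorem 3

(a) Let $X$ be a real rectangular matrix, and attach numbers $x_i$ to its rows and $t_l$ to its columns. Define $(\mathcal TX)_{il}=1\{x_i\le t_l\}X_{il}$. We first show that
$$\|\mathcal TX\|_4^2\le(1+\sqrt2)\|X\|_4^2.$$

Order the row and column labels together by their attached numbers, with rows first in case of ties. Let $R$ be the symmetric matrix with off-diagonal blocks $X$ and $X'$, and let $N$ be its strictly upper triangular part in this order. One of the two off-diagonal blocks of $N$ is $\mathcal TX$. Hence $\|\mathcal TX\|_4\le\|N\|_4$, while $\|R\|_4^4=2\|X\|_4^4$.

Write $2N=R+\mathrm iH$ with $H$ Hermitian. Since $N$ is nilpotent, $\operatorname{tr}N^4=0$. Taking real parts,
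$$\operatorname{tr}R^4+\operatorname{tr}H^4=4\operatorname{tr}R^2H^2+2\operatorname{tr}RHRH\le6\|R\|_4^2\|H\|_4^2 .$$
Solving this quadratic inequality gives $\|H\|_4^2\le(1+\sqrt2)^2\|R\|_4^2$. Using the trace identity again,
$$16\|N\|_4^4=\operatorname{tr}R^4+\operatorname{tr}H^4+4\operatorname{tr}R^2H^2-2\operatorname{tr}RHRH=8\operatorname{tr}R^2H^2\le8(1+\sqrt2)^2\|R\|_4^4 .$$
This proves the claim. The map $\mathcal T$ is self-adjoint for the trace pairing, so the same bound holds for the dual norm $\|\cdot\|_{4/3}$.

Now let $\pi$ be supported on orthants with corners $t_l$. Choose a point $v_i$ in each cell of the finite partition they generate, and let $P_i$ be the probability of that cell. Then
$$(\operatorname{tr}K_\pi^{2/3})^{3/2}=\|F\|_{4/3}^2,\qquad F_{il}=\sqrt{P_i\pi_l}\,1\{v_i\le t_l\}.$$
The matrix $F$ results from applying $k$ maps of the form $\mathcal T$ to the rank-one matrix $(\sqrt{P_i\pi_l})$, which has norm one. This proves (a).

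(b) By the probability integral transform, we may take $P$ uniform on $[0,1]^k$. For a product distribution $\pi$, the operator $K_\pi$ is a tensor product, so $\psi\ge b^k$.

Conversely, any finite set of orthants lies in a product of finite one-dimensional families. Let $A_j$ be the kernel (3.1) for the $j$th family. Then $A=A_1\otimes\cdots\otimes A_k$ dominates $f\otimes f$ for all these orthants, and $\|A\|_2\le b^k$. Lemma 3(b) gives $\psi\le b^k$.

For $k=1$, let $\pi$ be uniform on an increasingly fine regular grid. The kernel $K_\pi$ converges in Hilbert–Schmidt norm to $1-\max(v,\tilde v)$. With $\pi_0=3.14159\ldots$ denoting the circle constant, the eigenvalues of this limit are
$$\{(j-\tfrac12)\pi_0\}^{-2},\qquad j\ge1.\tag{B.5}$$
By Fatou's lemma,
$$b\ge\frac{4}{\pi_0^2}\Big(\sum_{j\ge1}(2j-1)^{-4/3}\Big)^{3/2}=1.297\ldots$$
The upper bound on $b$ is (a).

(c) For $E\subset\{1,\dots,k\}$, let
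$$h_E(v)=2^{|E|}\delta\prod_{j\in E}\big(2\cdot1\{v_j\le1/2\}-1\big).$$
Its integral over the orthant $\{v_j\le1/2,\ j\in E\}$ is $\delta$. These functions are orthogonal, so $\lambda_l=\max_E\pi_E(4^{|E|}\delta^2)^l$.

First take $\pi_E=4^{-p|E|}/Z$ with $Z=(1+4^{-p})^k$. Then $\lambda_l\le\delta^{2l}/Z$ for $l\le p$. For $n\le cZ^{1/p}/\delta^2$ we get $\rho\le\sum_{l\le p}c^l+o(1)$ as $\delta\to0$, which proves the first claim.

Next let $\delta=1/k$, and take $\pi$ uniform on the $m=\binom kj$ sets of size $j=\lfloor\frac12\log_2k\rfloor$. Then $\eta=\sigma\le k^{-1/2}$, $L=O(\log^2k)$ and $\lambda_l\le k^{-l}/m$. For $n\le m^{1/p}$, therefore, $\rho\to0$ as $k\to\infty$. Since $m\ge(k/j)^j$, the second claim follows. ∎

### Proof of Theorem 4

Condition on the first block. Define $\mathcal Lc=c'\Phi\in L^2(P)$ and $\Sigma=\mathcal L^*\mathcal L$. The kernel $\Phi'W\Phi$ has Hilbert–Schmidt norm
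$$r(W)=\|\mathcal LW\mathcal L^*\|_2=\|W^{1/2}\Sigma W^{1/2}\|_2 .$$

We first show that $\min_{\mathcal W}r\le\psi$. Take $A$ from Lemma 3(a) for $\mathcal F_0$. Let $\Pi$ project onto $\ker\mathcal L$, and let a superscript $+$ denote the pseudoinverse. Put
$$W_1=\mathcal L^+A(\mathcal L^+)^*+m_n\Pi.$$
Then $r(W_1)=\|A\|_2\le\psi$. Since $c_f=\mathcal L^+f+\Pi c_f$, we also have $c_fc_f'\preceq2W_1$.

Obtain $W_2$ by capping the eigenvalues of $W_1$ at $m_n$. It has the same range as $W_1$, and
$$c_f'W_2^+c_f\le c_f'W_1^+c_f+|c_f|^2/m_n\le3.$$
So $W_2\in\mathcal W$. Because $W_2\preceq W_1$, $r(W_2)\le\psi$.

For $W\in\mathcal W$ we have $|\hat r(W)-r(W)|\le m_n\|\hat\Sigma-\Sigma\|_2$, and $\mathbb E\|\hat\Sigma-\Sigma\|_2^2\le m_n^2/n$. Put $d_n=m_n^2/\sqrt{\epsilon_0n}$. With probability at least $1-\epsilon_0$,
$$r(\hat W)\le\hat r(\hat W)+d_n\le\psi+2d_n .$$
On this event Lemma 1(a) applies, conditionally on the first two blocks. When $n\|h\|^2\le M$, the rejection probability is thus at most $\alpha/2+\epsilon_0\le\alpha$.

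For power, represent each coordinate as a quantile transform of a uniform variable. The largest spacing of $n$ uniform variables exceeds $x$ with probability at most $(n+1)e^{-nx}$. Round each threshold of an orthant down to a first-block value, using the function $0$ if this is impossible. With probability at least $1-\epsilon_0$, this moves every orthant by at most
$$u_n=k\log\{k(n+1)/\epsilon_0\}/n$$
in $L^1(P)$. The constraints defining $\mathcal W$ then give
$$\langle h,\mathcal L\hat W\mathcal L^*h\rangle\ge\max_{f\in\mathcal F_0}\langle h,f\rangle^2/3\ge(\Delta(h)-u_n)_+^2/3 .$$
Under the stated condition, Lemma 1(a) gives power at least $(1+\beta)/2-2\epsilon_0\ge\beta$. ∎

### Proof of Corollary 1

Define $U$ as $\hat U$ with $G$ in place of $\hat G$. Both scores lie in $[-1,1]$. Conditioning first on $(Y,X,T)$ and then on $X$ gives
$$\mathbb E[U1\{Q\le y,X\le x\}]=\varepsilon^2I(\min(y,\bar\tau),x).$$
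In particular, $I\equiv0$ implies $\mathbb E[U|V]=0$.

Condition on the auxiliary sample. On the event in Assumption 4.1(iii), $|\hat U-U|\le B/(\varepsilon\sqrt n)$. Under the null, the regression function $h$ of $\hat U$ therefore satisfies $n\|h\|^2\le M$. In general it satisfies
$$\Delta(h)\ge\varepsilon^2\sup|I|-B/(\varepsilon\sqrt n).$$
Apply Theorems 4 and 3(a) in dimension $k+1$. ∎
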